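# Nearly Convex Sets as the Domain and the Range of One Subdifferential, with Applications in Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pairs of sets are the domain and the range of one and the same maximal monotone operator. The answer is complete in $\mathbb R^n$, and it holds in every reflexive Banach space for sets with nonempty relative interior. Both sets must be nearly convex $F_\sigma$ sets, their barrier cones must pair nonpositively, and each must be invariant under the translations orthogonal to the affine hull of the other. Every such pair is realized by the subdifferential of a proper, lower semicontinuous convex function. In $\mathbb R^n$ we also characterize the pairs of effective domains of conjugate functions and, when these domains are $G_\delta$ sets, all four sets together. As an application, we describe the possible solvability and multiplier sets of strictly robust counterpart problems whose value functions are proper, lower semicontinuous and convex.

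**Keywords.** Conjugate function; Maximal monotone operator; Near convexity; Robust optimization; Subdifferential.

**2020 MSC.** 47H05, 49J52, 52A41, 90C17, 90C25.

## 1. Introduction

The strictly robust counterpart of an uncertain optimization problem minimizes the worst-case cost over the decisions that are feasible in every scenario [4]. Suppose that a linear price term is added to the cost. For which prices does a robust solution exist, and which decisions are optimal for some price? For convex data, these two sets are the range and the domain of a single subdifferential.

Neither set has to be convex. Minty [7] proved that, in $\mathbb R^n$, the domain and the range of a maximal monotone operator are nearly convex. Rockafellar [11] extended this to domains with interior points in Banach spaces. These theorems are a principal motivation for nearly convex analysis and optimization [3, 8, 9, 17]. They also motivate the work of Quan, An and Tammer [10] on robust problems with nearly convex data, which is our starting point. The subdifferential formula in [10] concerns relative interior points. We ask what can happen on the relative boundary, where near convexity differs from convexity.

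The closest earlier work is that of Moffat, Moursi and Wang [8]. Starting from an example of Rockafellar [12, Section 23], they realized several families of nonconvex sets as subdifferential domains. They asked whether every convex or nearly convex set is such a domain or range, and how the ranges of subdifferentials differ from those of maximal monotone operators [8, Section 8]. In geometric language, Wu [19] studied the near convexity of spherical images of convex hypersurfaces. Martínez-Legaz and Pintea [6] characterized the closed convex sets whose spherical image is open or closed.

These works consider one set at a time, but the domain and the range interact. A bounded domain forces a full range. Each boundary point that belongs to the domain puts a half-line into the range, and conversely. One might therefore expect the boundary structure of one set to restrict that of the other.

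We find all relations between the two sets, in any reflexive Banach space, provided that both have nonempty relative interior. In $\mathbb R^n$ this proviso is automatic. There are only the three conditions (C1)–(C3) below, and they are the same for subdifferentials and for maximal monotone operators (Theorem 2.1). In particular, for sets with interior points, only the closures interact: the boundary parts of the domain and of the range are arbitrary $F_\sigma$ sets and can be chosen independently. The effective domains of a function and its conjugate behave differently, since their boundary parts are subject to a further restriction (Theorem 3.1).

The necessity of the conditions follows quickly from classical results, so the main work is the construction. We first build a function for which the parts of the subdifferential graph lying near the two boundaries are separated. We then modify the function near one boundary and its conjugate near the other, and glue the two modifications.

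Section 2 proves the characterization of domains and ranges. Section 3 treats effective domains. Section 4 applies the results to robust counterpart problems, and Section 5 concludes.

Throughout, $X$ is a real reflexive Banach space, and $\Gamma_0(X)$ is the class of proper, lower semicontinuous convex functions on $X$. The conjugate of $f$ is $f^*$, and $f'(x;d)$ is the one-sided directional derivative. For a set $S$, we write $\overline S$, $\operatorname{int}S$, $\operatorname{bd}S$ and $S^\perp$ for its closure, interior, boundary and annihilator. Its interior relative to its closed affine hull is $\operatorname{ri}S$. Its indicator and support functions are $\delta_S$ and $\sigma_S$, and its barrier cone is $\operatorname{bar}S:=\operatorname{dom}\sigma_S$. Topological terms refer to the norm topology.

## 2. The Domain and the Range of a Subdifferential

In this section, we characterize the pairs $(\operatorname{dom}\partial f,\operatorname{ran}\partial f)$. Recall that $\operatorname{ran}\partial f=\operatorname{dom}\partial f^*$.

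**Definition 2.1.** A nonempty set $D$ is *nearly convex* if $E\subseteq D\subseteq\overline E$ for some convex set $E$ with $\operatorname{ri}E\neq\emptyset$.

In $\mathbb R^n$, this is the notion used in [8, 10]. For such a set, $\overline D$ is convex and $\operatorname{ri}D=\operatorname{ri}\overline D$.

**Definition 2.2.** A pair of nonempty sets $D\subseteq X$, $R\subseteq X^*$ is *admissible* if the following hold:

**(C1)** $D$ and $R$ are nearly convex $F_\sigma$ sets.

**(C2)** $\langle v,u\rangle\le0$ for all $v\in\operatorname{bar}R$ and $u\in\operatorname{bar}D$.

**(C3)** $D+(R-R)^\perp=D$ and $R+(D-D)^\perp=R$.

We use two known results on monotone operators.

**Proposition 2.1.** *Let $T:X\rightrightarrows X^*$ be maximal monotone.*

(i) (see [11, Theorem 1]) *If $\operatorname{int}\operatorname{dom}T\ne\emptyset$, then this interior is convex and dense in $\operatorname{dom}T$.*

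(ii) (see [16, Section 29]) *If $J=\partial(\frac12\|\cdot\|_1^2)$ for an equivalent norm $\|\cdot\|_1$, then $T+J$ is surjective.*

We also need some standard facts about boundary points. Recall that $f\in\Gamma_0(X)$ is continuous on $\operatorname{int}\operatorname{dom}f$, and that $\partial f$ is nonempty-valued and locally bounded there.

**Proposition 2.2.** *Let $f\in\Gamma_0(X)$ and $0\in\operatorname{int}\operatorname{dom}f$.*

(i) *$f(x)=\lim_{t\downarrow0}f((1-t)x)$ for every $x$.*

(ii) *For $x\in\operatorname{dom}f$, one has $\partial f(x)\ne\emptyset$ if and only if $f'(x;-x)>-\infty$.*

(iii) *$\partial f$ is unbounded on every neighborhood of a boundary point of $\operatorname{dom}f$.*

*Proof.* Assertion (i) follows from convexity and lower semicontinuity.

In (ii), necessity is clear. If $f'(x;-x)$ is finite, then $f+\delta_{\mathbb Rx}$ is subdifferentiable at $x$. Since $f$ is continuous at $0$, the sum rule gives $\partial f(x)\neq\emptyset$.

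Suppose that $\partial f$ is bounded near a boundary point $x$. Then $t\mapsto f((1-t)x)$ is Lipschitz for small $t>0$, so $\partial f(x)\ne\emptyset$ by (i) and (ii). But $\operatorname{dom}f$ has a nonzero normal at $x$, so $\partial f(x)$ contains a half-line. This contradiction proves (iii). □

For the five lemmas below, we fix sets $C$ and $Q$ satisfying the following hypothesis.

**(H)** The sets $C\subseteq X$ and $Q\subseteq X^*$ are closed and convex, each contains $0$ in its interior, and $(C,Q)$ satisfies (C2).

Since a closed convex set is an intersection of closed half-spaces, (H) gives
$$C+\operatorname{bar}Q=C,\qquad Q+\operatorname{bar}C=Q.\tag{2.1}$$
Let $\gamma_C$ and $\gamma_Q$ be the Minkowski gauges. They are convex and Lipschitz. By (2.1), $\gamma_C$ vanishes on $\operatorname{bar}Q$.

A set $W\subseteq C$ is called *deep in $C$* if the supremum of $\gamma_C$ over each bounded subset of $W$ is less than $1$. The closure of a deep set is deep. A deep set also has a deep open neighborhood, namely
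$$\bigcup_{k\ge1}\{x\mid k-2<\|x\|<k+1,\ \gamma_C(x)<t_k\}$$
with suitable numbers $t_k<1$.

Fix $\varepsilon>0$, nonempty finite sets $C_0\subseteq C$ and $Q_0\subseteq Q$, and a function $b:Q_0\to\mathbb R$. These data matter only in Corollary 2.1, and elsewhere any choice will do. For $k\ge1$, put
$$C_k:=C_0\cup\{x\in C\mid\|x\|\le k\},\qquad Q_k:=Q_0\cup\{p\in Q\mid\|p\|\le k\}.$$
Define Lipschitz convex functions by
$$\alpha_0(x):=\max_{p\in Q_0}\big(\langle x,p\rangle-b(p)\big),\qquad \beta_0(p):=\max_{x\in C_0}\big(\langle x,p\rangle-\alpha_0(x)\big),$$
and then, alternately,
$$\begin{aligned}
\alpha_{k+1}(x)&:=\max\Big\{\alpha_k(x),\ \sup_{p\in Q_k}\big(\langle x,p\rangle-\beta_k(p)\big)\Big\},\\
\beta_{k+1}(p)&:=\max\Big\{\beta_k(p),\ \sup_{x\in C_{k+1}}\big(\langle x,p\rangle-\alpha_{k+1}(x)\big)\Big\}.
\end{aligned}$$
The functions $\alpha_k$ and $\beta_k$ are suprema of affine functions with slopes in $Q_k$ and $C_k$, respectively. Hence
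$$\alpha_k\le\alpha_k(0)+\sigma_{Q_k},\qquad\beta_k\le\beta_k(0)+\sigma_{C_k}.\tag{2.2}$$
Put $\alpha:=\delta_C+\sup_k\alpha_k$ and $\beta:=\delta_Q+\sup_k\beta_k$.

**Lemma 2.1.** *One has $\alpha=\alpha_k$ on $C_k$ and $\beta=\beta_k$ on $Q_k$. In particular, $\alpha$ is continuous on $C$ and $\beta$ is continuous on $Q$. Moreover, $\alpha^*\le\beta$ and $\operatorname{dom}\alpha^*=Q$.*

*Proof.* By construction,
$$\alpha_k(x)+\beta_k(p)\ge\langle x,p\rangle\ \text{ on }C_k\times X^*,\qquad \alpha_{k+1}(x)+\beta_k(p)\ge\langle x,p\rangle\ \text{ on }X\times Q_k.$$
The first inequality gives $\alpha_{k+1}=\alpha_k$ on $C_k$, and the second gives $\beta_{k+1}=\beta_k$ on $Q_k$. This proves the first assertion. It also shows that $\alpha(x)+\beta(p)\geq\langle x,p\rangle$ everywhere. Thus $\alpha^*\le\beta$ and $Q\subseteq\operatorname{dom}\alpha^*$.

If $p\notin Q$, choose $v$ with $\langle v,p\rangle>\sigma_Q(v)$. For $t>0$, we have $tv\in C$ by (2.1), and $\alpha(tv)\le\alpha(0)+t\sigma_Q(v)$ by (2.2). Letting $t\to\infty$ gives $\alpha^*(p)=\infty$. □

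The next lemma provides the function that will be modified.

**Lemma 2.2.** *There is $f\in\Gamma_0(X)$ with the following properties.*

(i) *$\operatorname{dom}f=C$, $\operatorname{dom}f^*=Q$, $f\le\alpha+\varepsilon$ and $f^*\le\beta+\varepsilon$.*

(ii) *For every $k$, the functions $\alpha_k-f$ and $\beta_k-f^*$ are bounded above. Both $f$ and $f^*$ are at least $r\|\cdot\|-m$ for some $r,m>0$.*

(iii) *For every $M\in\mathbb R$,*
$$\sup\big\{\max\{\gamma_C(x),\gamma_Q(p)\}\ \big|\ p\in\partial f(x),\ \langle x,p\rangle\le M\big\}<1.$$

*Proof.* Let $s_C:=-\varepsilon\sqrt{1-\gamma_C}$ on $C$ and $s_C:=\infty$ elsewhere. Define $s_Q$ likewise. These functions are convex and lower semicontinuous, and their finite values lie in $[-\varepsilon,0]$. For $x\in C$,
$$s_C'(x;-x)=-\kappa(\gamma_C(x)),\qquad\text{where }\ \kappa(t):=\frac{\varepsilon t}{2\sqrt{1-t}},\quad\kappa(1):=\infty,$$
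and similarly for $s_Q$. Put
$$e:=\alpha+s_C,\qquad f:=(e^*+s_Q)^*.$$
Since $\alpha^*\le e^*\le\alpha^*+\varepsilon$ and $\operatorname{dom}\alpha^*=Q$, we have $\alpha^*-\varepsilon\le f^*\le\alpha^*+\varepsilon$. Hence $\alpha-\varepsilon\le f\le\alpha+\varepsilon$, and (i) follows.

By (i) and Lemma 2.1, $f^*$ is bounded above on $Q_k$. Therefore $\sigma_{Q_k}-f$ is bounded above, and likewise so is $\sigma_{C_k}-f^*$. Now (ii) follows from (2.2) and the fact that $C_1$ and $Q_1$ are neighborhoods of $0$.

Put $m_0:=\alpha(0)+\alpha^*(0)+\varepsilon$, and let $p\in\partial f(x)$. Then
$$-\langle x,p\rangle\le(f^*)'(p;-p)\le e^*(0)-e^*(p)-\kappa(\gamma_Q(p))\le m_0-\kappa(\gamma_Q(p)).$$
In particular, $p\in\operatorname{int}Q$. The sum rule therefore gives $x=y+v$ with $p\in\partial e(y)$ and $v\in\partial s_Q(p)$. In the same way,
$$-\langle y,p\rangle\le e'(y;-y)\le\alpha(0)-\alpha(y)-\kappa(\gamma_C(y))\le m_0-\kappa(\gamma_C(y)).$$
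Since $s_Q$ is bounded on $Q$, we have $v\in\operatorname{bar}Q$, and so $\gamma_C(x)\le\gamma_C(y)$. Also $\langle v,p\rangle\ge s_Q(p)-s_Q(0)\ge0$, so $\langle y,p\rangle\le\langle x,p\rangle$. Thus both $\kappa(\gamma_C(x))$ and $\kappa(\gamma_Q(p))$ are at most $\langle x,p\rangle+m_0$. This proves (iii). □

We keep this function $f$ in the next three lemmas. The proof of the first uses an envelope of tangent planes in the manner of Asplund [1].

**Lemma 2.3.** *Let $D$ be an $F_\sigma$ set with $\operatorname{int}C\subseteq D\subseteq C$. There is $\omega\in\Gamma_0(X)$ with $\operatorname{dom}\omega=C$ and $\operatorname{dom}\partial\omega=D$ that is continuous on $C$ and bounded on bounded subsets of $C$. It can be chosen so that $\omega\le f-\varepsilon$, and so that $f(x)-\omega(x)\to\infty$ as $\|x\|\to\infty$ in $C$.*

*Proof.* By Troyanski's theorem [18], the reflexive space $\mathbb R\times X$ has an equivalent locally uniformly convex norm $|\cdot|$. This means that, for unit vectors, $|z+z_i|\to2$ implies $z_i\to z$. (If $X=\mathbb R^n$, take the Euclidean norm.) Scale this norm so that $q(x):=|(1,x)|\ge1$ for all $x$, and let $L>0$ be a Lipschitz constant of $q$.

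Write $D$ as an increasing union of closed sets $K_j$, $j\ge1$, containing $0$. Put
$$q_j(x):=\sup\{q(y)+\langle x-y,p\rangle\mid y\in K_j,\ p\in\partial q(y)\}.$$
Then $q_j$ is convex and $L$-Lipschitz, $q_1\le q_j\le q$, and $q_j=q$ on $K_j$.

We claim that $q_j<q$ outside $K_j$. Suppose that $q(y_i)+\langle x-y_i,p_i\rangle\to q(x)$, where $y_i\in K_j$ and $p_i\in\partial q(y_i)$. The subgradient inequality at $(x+y_i)/2$ shows that
$$\Delta_i:=q(x)+q(y_i)-2q\big(\tfrac{x+y_i}2\big)\to0.$$
By the triangle inequality and $q\ge1$, the unit vectors $z:=(1,x)/q(x)$ and $z_i:=(1,y_i)/q(y_i)$ satisfy $|z+z_i|\ge2-\Delta_i$. Hence $z_i\to z$. It follows that $y_i\to x$, so $x\in K_j$, as claimed.

Define $\omega_0:=\infty$ outside $C$, and on $C$ put
$$\omega_0:=\sum_{j\ge1}\max\big\{2^{-j}q_j,\ 2^{-j}q+\gamma_C-1\big\}.$$
On $C$, the $j$th term lies between $2^{-j}q_1$ and $2^{-j}q$. The series therefore converges uniformly on bounded subsets of $C$. Its sum is convex and continuous on $C$, and $q_1\le\omega_0\le q$ there.

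Let $x\in\operatorname{bd}C$ and $x_t:=(1-t)x$. Then $\omega_0(x)=q(x)$ and $\gamma_C(x_t)=1-t$. If $x\in K_l$, use the second entry of the maximum for $j<l$ and the first for $j\ge l$. This gives
$$\omega_0(x_t)\ge\omega_0(x)-(L\|x\|+l)t.$$
If $x\notin D$, fix any $l$. For small $t$, the second entry is the larger one for every $j\le l$, and so
$$\omega_0(x_t)\le q(x_t)-lt\le\omega_0(x)+(L\|x\|-l)t.$$
Thus $\omega_0'(x;-x)$ is finite exactly when $x\in D$. Proposition 2.2(ii) gives $\operatorname{dom}\partial\omega_0=D$. Finally, take $\omega:=\frac r{2L}\omega_0-c$, where $r$ comes from Lemma 2.2(ii) and $c$ is a large constant. □

We now transfer the boundary behavior of $\omega$ to $f$ while leaving $f$ unchanged on a given deep set.

**Lemma 2.4.** *Let $D$ be as in Lemma 2.3, and let $W$ be deep in $C$. There is $g\in\Gamma_0(X)$ such that*
$$f\le g\le\alpha+2\varepsilon,\qquad g=f\ \text{ on }W,\qquad\operatorname{dom}\partial g=D.$$

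*Proof.* Take $\omega$ from Lemma 2.3, and note that $\omega\le\alpha$. For $k\ge1$, put
$$u_k:=(1-\eta_k)\alpha_k+\eta_k\omega+\varepsilon+\frac\varepsilon k+M_k(\gamma_C-1),$$
where $\eta_k\in(0,1)$ and $M_k>0$. For every choice of these numbers,
$$u_k\le\alpha+\varepsilon+\varepsilon/k.\tag{2.3}$$
On $C_k$, we have $\alpha_k=\alpha$, and $\alpha-\omega$ is bounded. We can therefore fix $\eta_k$ so small that, for every $M_k$,
$$u_k>\alpha+\varepsilon\quad\text{on }C_k\cap\operatorname{bd}C.\tag{2.4}$$
By Lemmas 2.2(ii) and 2.3, the function
$$(1-\eta_k)(\alpha_k-f)+\eta_k(\omega-f)+2\varepsilon$$
is bounded above on $C$ and is negative outside a bounded subset of $C$. Since $W$ is deep, we can fix $M_k$ so large that $u_k\le f$ on $W$.

Let $g:=\max\{f,\sup_ku_k\}$. The first two assertions follow at once. Let $x\in\operatorname{bd}C$. By (2.4), there are indices $k<l$ with
$$u_k(x)>\alpha(x)+\varepsilon+\varepsilon/l.$$
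This inequality persists on a neighborhood of $x$ in $C$. By (2.3) and $f\le\alpha+\varepsilon$, we have $g=\max_{j\le l}u_j$ on that neighborhood. Since the $u_j$ are continuous on $C$,
$$g'(x;-x)=\max\{u_j'(x;-x)\mid j\le l,\ u_j(x)=g(x)\}.\tag{2.5}$$
Each $u_j$ is the sum of a Lipschitz convex function and a positive multiple of $\omega$. Hence (2.5) is finite exactly when $x\in D$. Proposition 2.2(ii) completes the proof. □

The properties used in Lemmas 2.3 and 2.4 are symmetric. Both lemmas therefore also hold with $(Q,f^*,\beta)$ in place of $(C,f,\alpha)$. The last lemma combines a modification of $f$ with a modification of $f^*$.

**Lemma 2.5.** *There are closed sets $W$ deep in $C$ and $V$ deep in $Q$ with the following property. Let $g\in\Gamma_0(X)$ be finite on $\operatorname{int}C$, let $h\in\Gamma_0(X^*)$ be finite on $\operatorname{int}Q$, and suppose that*
$$g\ge f,\quad g=f\text{ on }W,\qquad h\ge f^*,\quad h=f^*\text{ on }V.$$
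*Then there is $\varphi\in\Gamma_0(X)$ such that $\varphi\le g$, $\varphi^*\le h$, and*
$$\operatorname{dom}\varphi=\operatorname{dom}g,\quad\operatorname{dom}\partial\varphi=\operatorname{dom}\partial g,\quad\operatorname{dom}\varphi^*=\operatorname{dom}h,\quad\operatorname{dom}\partial\varphi^*=\operatorname{dom}\partial h.$$

*Proof.* Define
$$\begin{aligned}
W&:=\overline{\{x\mid\|p\|\le\|x\|\text{ for some }p\in\partial f(x)\}},\\
V_0&:=\overline{\{p\mid\|x\|\le\|p\|\text{ for some }x\in\partial f^*(p)\}}.
\end{aligned}$$
Both sets are deep by Lemma 2.2(iii), and
$$\partial f^*(p)\subseteq W\quad\text{for all }p\notin V_0.\tag{2.6}$$
Let $O$ be a deep open neighborhood of $V_0$, and put $V:=\overline O$.

*Claim.* Let $u,w\in\Gamma_0(X)$ satisfy $w\ge u$ and $w=u$ on $W$. Suppose that $\operatorname{int}Q\subseteq\operatorname{dom}u^*\subseteq Q$, and that $\partial u^*(p)\subseteq W$ for all $p\notin V_0$. Then $w^*=u^*$ outside $V_0$.

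To see this, let $p\notin V_0$ and $x\in\partial u^*(p)$. Since $w\ge u$ and $w(x)=u(x)$, we have $p\in\partial w(x)$. Hence
$$x\in\partial w^*(p),\qquad w^*(p)=\langle x,p\rangle-u(x)=u^*(p).$$
Thus $w^*=u^*$ on $\operatorname{int}Q\setminus V_0$. Since $w^*\le u^*$, Proposition 2.2(i) applies to both functions and extends the equality to $\operatorname{bd}Q$.

We have also shown that $\partial u^*\subseteq\partial w^*$ outside $V_0$. By Proposition 2.2(iii), $\partial w^*$ is unbounded near every point of $\operatorname{bd}Q$, so no such point is interior to $\operatorname{dom}w^*$. If $\operatorname{dom}w^*$ contained a point outside $Q$, the segment joining that point to $0$ would meet $\operatorname{bd}Q$ at an interior point of $\operatorname{dom}w^*$. Hence $w^*=\infty$ outside $Q$, and the claim is proved. It also holds with $(X,W,V_0,Q)$ replaced by $(X^*,V_0,W,C)$.

Apply the claim to $u=f$ and $w=g$. It gives $g^*=f^*$ outside $V_0$. Convex functions that agree on an open set have the same subdifferentials there. So (2.6) holds for $g^*$ as well. Equivalently,
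$$\partial g(x)\subseteq V_0\quad\text{for all }x\notin W.\tag{2.7}$$
Define
$$\chi:=g^*\ \text{ on }O,\qquad\chi:=h\ \text{ on }X^*\setminus V_0.$$
The two definitions agree on $O\setminus V_0$, where both equal $f^*$. The effective domain of $\chi$ is the convex set $\operatorname{dom}h$, and near each point $\chi$ coincides with a member of $\Gamma_0(X^*)$. Since convexity on a segment is a local property, $\chi\in\Gamma_0(X^*)$.

Moreover, $g^*\le\chi\le h$, and $\chi=g^*$ on $V_0$. By (2.7), the symmetric form of the claim applies to $u=g^*$ and $w=\chi$. It gives $\chi^*=g$ outside $W$.

Put $\varphi:=\chi^*$. Then $\varphi\le g$, so $\varphi$ is finite and subdifferentiable on $\operatorname{int}C$. It coincides with $g$ on the open set $X\setminus W$, which contains $X\setminus\operatorname{int}C$. The same statements hold for $\varphi^*=\chi$ and $h$, with $Q$ and $V_0$ in place of $C$ and $W$. The four equalities follow. □

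We can now prove the main theorem.

**Theorem 2.1.** *Let $X$ be a reflexive Banach space, and let $D\subseteq X$ and $R\subseteq X^*$ have nonempty relative interiors. The following are equivalent.*

(a) *There is a maximal monotone operator $T$ with $\operatorname{dom}T=D$ and $\operatorname{ran}T=R$.*

(b) *There is $\varphi\in\Gamma_0(X)$ with $\operatorname{dom}\partial\varphi=D$ and $\operatorname{ran}\partial\varphi=R$.*

(c) *The pair $(D,R)$ is admissible.*

*For $X=\mathbb R^n$, the equivalence holds for arbitrary sets $D$ and $R$.*

*Proof.* The implication (b) ⇒ (a) is Rockafellar's theorem [13]. In $\mathbb R^n$, each of the three statements implies that the relative interiors are nonempty, by Definition 2.1 and Minty's theorem [14, Theorem 12.41]. So the last assertion follows from the first.

(a) ⇒ (c). Since $T^{-1}$ is also maximal monotone, it suffices to check one half of (C1) and of (C3).

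Translate so that $0\in D$, and let $Y$ be the closed span of $D$. By the Hahn–Banach theorem, the operator $x\mapsto\{p|_Y\mid p\in Tx\}$ is maximal monotone on $Y$. Proposition 2.1(i) shows that $D$ is nearly convex. For each $k$, the set of points $x$ such that $Tx$ contains an element of norm at most $k$ is closed, by weak compactness and maximality. Hence $D$ is an $F_\sigma$ set.

If $p\in Tx$ and $u\in(D-D)^\perp$, then $(x,p+u)$ is monotonically related to the graph of $T$. Thus $p+u\in R$, which gives (C3).

Suppose that (C2) fails. Then $\langle v,u\rangle=1$ for some $v\in\operatorname{bar}R$ and $u\in\operatorname{bar}D$. Define an equivalent norm by
$$\|x\|_1^2:=\|x-\langle x,u\rangle v\|^2+\langle x,u\rangle^2,$$
and let $J:=\partial(\frac12\|\cdot\|_1^2)$. Differentiation in the direction $v$ shows that $\langle v,j\rangle=\langle x,u\rangle$ for all $j\in Jx$. Hence $\langle v,\cdot\rangle\le\sigma_R(v)+\sigma_D(u)$ on the range of $T+J$. This contradicts Proposition 2.1(ii).

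(c) ⇒ (b). Translating a function and adding a linear form translate the two sets independently. We may therefore assume that $0\in\operatorname{ri}D$ and $0\in\operatorname{ri}R$.

Suppose first that both sets have interior points. Then $C:=\overline D$ and $Q:=\overline R$ satisfy (H). Take $f$ from Lemma 2.2 and $W,V$ from Lemma 2.5. Lemma 2.4, applied to $(f,W,D)$ and to $(f^*,V,R)$, gives functions $g$ and $h$ with $\operatorname{dom}\partial g=D$ and $\operatorname{dom}\partial h=R$. Lemma 2.5 then gives the required function $\varphi$. It also satisfies
$$\varphi\le\alpha+2\varepsilon,\qquad\varphi^*\le\beta+2\varepsilon.\tag{2.8}$$

In general, let $Y$ be the closed span of $D$, and let $N:=R^\perp$. Then $N^\perp$ is the closed span of $R$, and $N\subseteq Y$ by (C3). The space $Z:=Y/N$ is reflexive, with dual $Z^*=N^\perp/Y^\perp$. Let $\pi:Y\to Z$ and $\pi':N^\perp\to Z^*$ be the quotient maps. By (C3),
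$$D=\pi^{-1}(D_0),\qquad R=(\pi')^{-1}(R_0),\qquad\text{where }D_0:=\pi(D),\ R_0:=\pi'(R).$$
Quotient maps are continuous and open, so $D_0$ and $R_0$ are nearly convex and contain $0$ in their interiors. They are $F_\sigma$ sets, because quotient maps of Banach spaces have continuous right inverses [2]. They inherit (C2), because $\langle\pi x,\pi'p\rangle=\langle x,p\rangle$.

The first case therefore gives $\varphi_0\in\Gamma_0(Z)$ realizing $(D_0,R_0)$. Put $\varphi:=\varphi_0\circ\pi$ on $Y$ and $\varphi:=\infty$ elsewhere. Then $\varphi^*=\varphi_0^*\circ\pi'$ on $N^\perp$ and $\varphi^*=\infty$ elsewhere. Thus $p\in\partial\varphi(x)$ if and only if $x\in Y$, $p\in N^\perp$ and $\pi'p\in\partial\varphi_0(\pi x)$. Hence $\varphi$ realizes $(D,R)$. □

**Remark 2.1.** (i) If $D$ and $R$ have interior points, then (C3) is void and (C2) depends only on their closures. The sets $D\cap\operatorname{bd}D$ and $R\cap\operatorname{bd}R$ can then be replaced independently by arbitrary $F_\sigma$ subsets of the two boundaries.

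(ii) For $R=X^*$, both (C2) and (C3) are automatic. This special case and its dual answer the questions of [8] quoted in the introduction. In $\mathbb R^n$, a nonempty nearly convex set is a domain or a range exactly when it is an $F_\sigma$ set, for either class of operators.

(iii) Reflexivity cannot be omitted. A surjective subdifferential forces weakly compact sublevel sets [15]. So the pair $(X,X^*)$ is not realized by a subdifferential on any nonreflexive Banach space.

The realizations of a given pair are plentiful.

**Corollary 2.1.** *Let $(D,R)$ be admissible in $\mathbb R^n$. Every $\psi\in\Gamma_0(\mathbb R^n)$ with $\operatorname{dom}\psi\subseteq\overline D$ and $\operatorname{dom}\psi^*\subseteq\overline R$ is the epi-limit of functions $\varphi_k\in\Gamma_0(\mathbb R^n)$ with $\operatorname{dom}\partial\varphi_k=D$ and $\operatorname{ran}\partial\varphi_k=R$.*

*Proof.* After the translations in the preceding proof, $\psi$ is infinite outside $Y$ and constant along $N$. We may therefore pass to $Z$ and assume (H).

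Choose sequences $(x_i,\psi(x_i))$ and $(p_i,\psi^*(p_i))$ that are dense in the finite parts of the graphs of $\psi$ and $\psi^*$. Construct $\varphi_k$ with $C_0=\{x_1,\dots,x_k\}$, $Q_0=\{p_1,\dots,p_k\}$, $b=\psi^*$ and $\varepsilon=1/k$. Then $\alpha_0\le\psi$, and $\beta_0\le\psi^*$ on $Q_0$. By Lemma 2.1 and (2.8),
$$\varphi_k(x_i)\le\psi(x_i)+2/k,\qquad\varphi_k^*(p_i)\le\psi^*(p_i)+2/k\qquad(i\le k).$$
The upper epi-limit is lower semicontinuous, so the first inequalities show that it is at most $\psi$. The second ones show that the lower epi-limit is at least $\sup_i(\langle\cdot,p_i\rangle-\psi^*(p_i))=\psi$. □

**Example 2.1.** In $\mathbb R^2$, let
$$D:=[-1,1]\times\mathbb R,\qquad R:=\big(\mathbb R\times(-1,1)\big)\cup\big(\mathbb Z\times\{1\}\big).$$
The barrier cones are the two coordinate axes, so the pair is admissible and Theorem 2.1 realizes it.

Although $D$ is closed and convex, no realization has the form $F+\delta_D$ with $F$ finite and convex on $\mathbb R^2$. Suppose that one did. Since $(0,1)\in R$, there is $c$ with $F(x)-x_2\ge-c$ on $D$. Let $(s,1)$, with $s>0$, be a subgradient at a point $x\in D$ with $x_1<1$. Then $(s',1)\in\partial F(x)$ for some $s'\ge s$, and
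$$F(2,0)\ge F(x)+s'(2-x_1)-x_2\ge s-c.$$
For a large integer $s$, the subgradient $(s,1)$ must therefore occur where $x_1=1$. This forces $[s,\infty)\times\{1\}\subseteq R$, a contradiction. So one cannot simply arrange the range with a finite function and then cut down the domain.

## 3. Effective Domains of Conjugate Functions

In this section, $X=\mathbb R^n$, and we apply Lemma 2.5 to the sets $\operatorname{dom}\varphi$ and $\operatorname{dom}\varphi^*$. We need a description of closed convex hulls of the kind given by Benoist and Hiriart-Urruty [5].

**Lemma 3.1.** *Let $f$ be as in Lemma 2.2, and let $\theta\ge f$ be proper and lower semicontinuous. Then*
$$\operatorname{dom}\theta^{**}\subseteq\operatorname{co}(\operatorname{dom}\theta)+\operatorname{bar}Q.$$

*Proof.* Let $\theta^{**}(x)<\infty$. By Carathéodory's theorem [12, Corollary 17.1.5], there are convex combinations $\sum_{i=0}^n\lambda_i^ky_i^k\to x$ of points of $\operatorname{d\!om}\theta$ for which $\sum_i\lambda_i^k\theta(y_i^k)$ is bounded above. Since $\theta\ge r\|\cdot\|-m$, each of the sequences $\lambda_i^k\theta(y_i^k)$ and $\lambda_i^ky_i^k$ is bounded. Pass to a subsequence along which $\lambda_i^k\to\lambda_i$ and $\lambda_i^ky_i^k\to z_i$.

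If $\lambda_i>0$, lower semicontinuity gives $z_i/\lambda_i\in\operatorname{dom}\theta$. If $\lambda_i=0$, then for every $p\in Q$,
$$\langle z_i,p\rangle=\lim_k\lambda_i^k\big(\langle y_i^k,p\rangle-f^*(p)\big)\le\sup_k\lambda_i^k\theta(y_i^k)<\infty.$$
The bound does not depend on $p$, so $z_i\in\operatorname{bar}Q$. Since $x=\sum_iz_i$ and $\operatorname{bar}Q$ is a convex cone, the inclusion follows. □

**Theorem 3.1.** *Let $E,E'\subseteq\mathbb R^n$.*

(i) *There is $\varphi\in\Gamma_0(\mathbb R^n)$ with $\operatorname{dom}\varphi=E$ and $\operatorname{dom}\varphi^*=E'$ if and only if $E$ and $E'$ are nonempty convex $F_\sigma$ sets and*
$$E+\operatorname{bar}E'=E,\qquad E'+\operatorname{bar}E=E'.\tag{3.1}$$

(ii) *Suppose that $E$ and $E'$ satisfy these conditions and are also $G_\delta$ sets. Then $\varphi$ can be chosen with, in addition, $\operatorname{dom}\partial\varphi=D$ and $\operatorname{ran}\partial\varphi=R$ if and only if $(D,R)$ is admissible and*
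$$\operatorname{ri}E\subseteq D\subseteq E,\qquad\operatorname{ri}E'\subseteq R\subseteq E'.$$

*Proof.* The effective domain of a member of $\Gamma_0(\mathbb R^n)$ is a nonempty convex $F_\sigma$ set. Condition (3.1) is necessary because
$$\varphi(x+v)\le\varphi(x)+\sigma_{E'}(v),\qquad\varphi^*(p+u)\le\varphi^*(p)+\sigma_E(u).$$
Necessity in (ii) follows from Theorem 2.1 and [12, Theorem 23.4].

For sufficiency, note that (3.1) implies (C2) and (C3) for $(E,E')$. All hypotheses pass to the quotient used in the proof of Theorem 2.1. We may therefore assume that $C:=\overline E$ and $Q:=\overline{E'}$ satisfy (H). Take $f$ from Lemma 2.2 and $W,V$ from Lemma 2.5. By symmetry, it suffices to construct the function $g$ of Lemma 2.5.

(i) Write $E$ as an increasing union of closed sets $K_j$, $j\ge0$, with $K_0=W$. The function $\nu(x):=\inf\{j\mid x\in K_j\}$ is lower semicontinuous, and its effective domain is $E$. Put $g:=(f+\nu)^{**}$. Then $f\le g\le f+\nu$, so $g=f$ on $W$ and $E\subseteq\operatorname{dom}g$. Lemma 3.1 and (3.1) give $\operatorname{dom}g\subseteq E$.

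(ii) Take $\omega$ from Lemma 2.3, and let $g_0$ be the function given by Lemma 2.4. Write $E$ as an increasing union of compact convex sets $K_j$ containing $0$. Since $E$ is a $G_\delta$ set, $C\setminus E$ is an increasing union of compact sets $Z_j$.

By Lemma 3.1 and (3.1), the biconjugate of $f+\delta_{W\cup K_j}$ is infinite outside $E$. At any given point of $Z_j$, there are therefore affine functions $\ell$ with arbitrarily large values that satisfy $\ell\le f$ on $W\cup K_j$. By compactness, there is a finite family $\mathcal U_j$ of functions of the form $(\ell+\omega)/2$ such that each is at most $f$ on $W\cup K_j$ and their maximum is at least $j$ on $Z_j$.

Let $g$ be the supremum of $g_0$ and all members of all the families $\mathcal U_j$. Then $g\ge f$, $g=f$ on $W$, and $g=\infty$ outside $E$. On $K_j$, the function $g$ is the maximum of $g_0$ and the finitely many members of $\mathcal U_1,\dots,\mathcal U_{j-1}$. Thus $\operatorname{dom}g=E$.

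Let $x\in K_j$. The segment $[0,x]$ lies in $K_j$. Each of these finitely many functions is continuous on the segment and has subdifferential domain $D$. As in (2.5), $g'(x;-x)$ is finite exactly when $x\in D$. Hence $\operatorname{dom}\partial g=D$. □

The extra hypothesis in (ii) holds for all open, closed or semialgebraic sets.

**Example 3.1.** Let
$$E:=\big((-1,1)\times\mathbb R\big)\cup\{(1,0)\},\qquad E':=\mathbb R\times[-1,1].$$
Both sets are convex, and Theorem 2.1 realizes them as $(\operatorname{dom}\partial\varphi,\operatorname{ran}\partial\varphi)$. They are never $(\operatorname{dom}\varphi,\operatorname{dom}\varphi^*)$, since $E$ is not invariant under $\operatorname{bar}E'=\{0\}\times\mathbb R$.

## 4. Application to Strictly Robust Counterpart Problems

Following [4, 10], consider the strictly robust counterpart
$$\min\ F(z):=\max_{\xi_0\in U_0}f_0(z,\xi_0)\quad\text{subject to}\quad z\in S,\tag{RC}$$
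where $F$ is real-valued and $S\subseteq\mathbb R^d$ is the set of decisions satisfying the uncertain constraints in every scenario. We call (RC) *linear* if $F$ is linear and
$$S=\{z\mid\langle a,z\rangle\le a_0\ \text{ for all }(a,a_0)\in U\}$$
for a compact convex uncertainty set $U$. Every nonempty closed convex set $S$ has this form: take for $U$ the intersection of $\operatorname{epi}\sigma_S$ with the closed unit ball.

We first perturb the cost. Write $z=(x,y)$ with $x\in\mathbb R^n$, and let $(\mathrm{RC}_c)$ be the problem with objective function $F(z)-\langle c,x\rangle$. Put
$$\Phi(x):=\inf\{F(x,y)\mid(x,y)\in S\}.$$
Let $R$ be the set of prices $c$ for which $(\mathrm{RC}_c)$ has a solution. Let $D$ be the set of $x$-components of all these solutions.

**Theorem 4.1.** (Robust Solutions) *Suppose that $\Phi\in\Gamma_0(\mathbb R^n)$ and that the infimum defining $\Phi$ is attained whenever it is finite. Then $(D,R)$ is admissible.*

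*Conversely, every admissible pair in $\mathbb R^n$ arises from a linear problem (RC) with $d=n+1$ that satisfies these assumptions. If $\operatorname{int}D\neq\emptyset$, the uncertain constraint can be chosen to satisfy the Slater condition.*

*Proof.* A point $x$ is part of a solution of $(\mathrm{RC}_c)$ if and only if $c\in\partial\Phi(x)$. The first assertion follows from Theorem 2.1.

For the converse, let $\varphi$ realize $(D,R)$. Take $F(x,y):=y$ and $S:=\operatorname{epi}\varphi$. Then $\Phi=\varphi$. If $\operatorname{int}D\ne\emptyset$, choose $\bar z\in\operatorname{int}S$. The polar set $P$ of $S-\bar z$ is compact and convex, and
$$S=\{z\mid\langle a,z-\bar z\rangle\le1\text{ for all }a\in P\}.$$
The point $\bar z$ satisfies all these inequalities strictly. □

We next perturb the constraints. Let $F_i(z):=\max_{\xi_i\in U_i}f_i(z,\xi_i)$, $i=1,\dots,m$, be real-valued. For $b\in\mathbb R^m$, define
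$$v(b):=\inf\{F(z)\mid z\in S,\ F_i(z)\le b_i,\ i=1,\dots,m\}.$$
A vector $\lambda\in\mathbb R^m_+$ is a *multiplier at $b$* if $v(b)$ is finite and
$$v(b)=\inf_{z\in S}\Big(F(z)+\sum_{i=1}^m\lambda_i\big(F_i(z)-b_i\big)\Big).$$
Let $B$ be the set of right-hand sides that admit a multiplier, and let $\Lambda$ be the set of all multipliers that occur.

**Theorem 4.2.** (Robust Multipliers) *A pair $(B,\Lambda)$ arises from a problem with $v\in\Gamma_0(\mathbb R^m)$ if and only if $\Lambda\subseteq\mathbb R^m_+$ and $(B,-\Lambda)$ is admissible. Every such pair arises from a linear problem (RC) with linear functions $F_i$.*

*Proof.* For $\lambda\in\mathbb R^m_+$, we have
$$\inf_{b'}\big(v(b')+\langle\lambda,b'\rangle\big)=\inf_{z\in S}\Big(F(z)+\sum_i\lambda_iF_i(z)\Big).$$
Since $v$ is nonincreasing in each coordinate, it follows that the multipliers at $b$ form the set $-\partial v(b)$. Theorem 2.1 gives necessity.

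Conversely, let $\varphi$ realize $(B,-\Lambda)$. Then $\operatorname{dom}\varphi^*\subseteq-\overline\Lambda\subseteq\mathbb R^m_-$, so $\varphi$ is nonincreasing in each coordinate. Take $S:=\operatorname{epi}\varphi$, $F(x,y):=y$ and $F_i(x,y):=x_i$. Then $v=\varphi$. □

**Remark 4.1.** The assumptions on $\Phi$ and $v$ hold, for instance, if $S$ is nonempty, closed and convex, the functions $F$ and $F_i$ are convex, and $F$ has bounded sublevel sets on $S$. Lower semicontinuity cannot be dropped from the necessity statement of Theorem 4.1. For $S=(-1,1)$ and $F=0$, one obtains $D=(-1,1)$ and $R=\{0\}$, which violates (C2).

**Example 4.1.** For $A_1,A_2\subseteq(0,\infty)$, put
$$B:=(0,\infty)^2\cup(\{0\}\times A_1),\qquad\Lambda:=(0,\infty)^2\cup(A_2\times\{0\}).$$
Here $\operatorname{bar}B=\mathbb R^2_-$ and $\operatorname{bar}(-\Lambda)=\mathbb R^2_+$. So $(B,-\Lambda)$ is admissible exactly when $A_1$ and $A_2$ are $F_\sigma$ sets.

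In particular, some linear robust problem in three variables has both of the following properties:

- It has a multiplier at $(0,b_2)$ exactly when $b_2$ is a positive rational number.
- The vector $(\lambda_1,0)$ is a multiplier at some right-hand side exactly when $\lambda_1$ is a positive integer.

If "rational" is replaced by "irrational", no problem with $v\in\Gamma_0(\mathbb R^2)$ has the first property.

## 5. Conclusions

We have characterized the domain–range pairs of maximal monotone operators and of convex subdifferentials. The characterization is complete in $\mathbb R^n$, and it covers the sets with nonempty relative interior in reflexive Banach spaces. In this setting, (C1)–(C3) are the only relations between the two sets. In $\mathbb R^n$, every pair that they allow already occurs for linear robust problems.

We have not determined whether the $G_\delta$ hypothesis in Theorem 3.1(ii) can be removed. It would also be of interest to find the analogue of Theorem 2.1 for convex–concave saddle functions, which would describe simultaneous perturbations of the cost and the constraints.
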